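# Personalized Federated Learning with Several Reference Models: Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning with Moreau envelopes (pFedMe), every client adapts one shared reference model to its own loss. A diverse population calls for several references. The objective then becomes nonconvex, and known guarantees depend on the dimension, a condition number, or a separation between clusters. We determine how well this problem can be learned from $N$ clients when the losses are only assumed convex. Suppose that $K$ references may be returned to compete with the best $k\ge2$, and let $r=\lfloor K/k\rfloor$. Up to logarithmic factors, the dimension-free minimax excess cost on a new client is of order

$$N^{-(2^r-1)/(2^{r+1}-1)}.$$

The exponent therefore drops from $1/2$ for one reference to $1/3$ for two or more, and spare references raise it through $3/7, 7/15,\dots$. About $k\log_2\ln N$ references are necessary and sufficient to recover $1/2$. Our algorithm, kFedMe, is built from pFedMe's local update. We also show that accuracy $\varepsilon$ takes $\exp(\tilde\Theta(\varepsilon^{-2}))$ proximal evaluations.

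## 1 Introduction

Federated learning (FL) trains models on data that remain with a large number of clients [2]. One model rarely suits all of them. In pFedMe, Dinh, Tran and Nguyen [1] let the server learn a reference model and let each client take a proximal step from it. The quality of the reference for a client is the Moreau envelope of that client's loss. For convex losses the resulting problem is convex, and stochastic gradient descent over $N$ clients solves it to accuracy $O(N^{-1/2})$ in any dimension.

A single reference is of little help when the population has several distinct tastes. A common remedy is to keep $k$ models and let each client choose one [5–9]. This removes both standard routes to a guarantee. A minimum of convex functions is not convex, so the analysis of stochastic gradient descent no longer applies. Uniform convergence does not replace it, because it fails for general convex losses in high dimension [13, 14]. We therefore ask: *can several reference models be learned for an arbitrary population of convex clients, and how many clients does it take?*

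**The contributions** of this paper are as follows. First, we give a procedure that takes any $k$ references, however much they overfit, and returns at most $rk$ references. Their expected cost on a new client exceeds the training cost of the input by $\tilde O((k/N)^{\alpha_r})$, where

$$\alpha_r:=\frac{2^r-1}{2^{r+1}-1}.$$

The procedure uses polynomially many proximal steps. It needs no strong convexity, no bound on client diversity and no cluster structure.

Second, we prove that $\alpha_r$ is the optimal exponent for every $k\ge2$ and every $K$ with $rk\le K<(r+1)k$. The lower bound applies to learners that see the $N$ loss functions in full and have unlimited computation.

Finally, we give an additive approximation scheme for the training problem that is free of the condition number. We show that the exponent of its oracle cost is optimal up to logarithmic factors.

## 2 Related Work

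**One reference model.** The objective of [1] is well understood under smoothness and strong convexity. Hanzely et al. [3] give optimal optimization methods for a closely related formulation, and Yu et al. [4] give minimax statistical rates.

**Several models.** Mansour et al. [5] let each client choose among $k$ models and bound generalization through the pseudo-dimension. Ghosh et al. [6] analyze alternating minimization for strongly convex losses with separated clusters and a good initialization. Tang et al. [7] combine several references with proximal personalization, so the formulation below is not new. Ding et al. [8] obtain an $O(\kappa^2\log k)$ approximation of the training cost, where $\kappa$ is the condition number. Guo et al. [9] split the error of a few shared models into coverage and statistical terms. Dimension-free rates of order $N^{-1/2}$ are known for special losses, including $k$-means [10, 11] and mixed linear regression [12]. We know of no earlier dimension-free rate for general convex losses with $k\ge2$.

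**Techniques.** Our upper bound uses the perceptron argument [16], sample compression [17] and chaining. Carmon et al. [15] combined one-sided inequalities from convexity with Bernstein's inequality for $k=1$. Enumerating short greedy sequences is a standard device in clustering [18]. Our statistical lower bound builds on the random deletion of nearly orthogonal directions in [13, 14]. Our oracle lower bound uses a ball with a hidden spike, as in work on estimating radii of convex bodies [20]. A recursion like the one that produces $\alpha_r$ occurs in batched bandits [19].

## 3 Personalized FL with Several Reference Models (kFedMe)

### 3.1 kFedMe: Problem Formulation

**Assumption 1 (Convexity).** The domain $W\subset\mathbb R^d$ is compact and convex with diameter $B$. Every client loss $f:W\to\mathbb R$ is convex and continuous.

**Assumption 2 (Independent clients).** The losses $f_1,\dots,f_N$ are drawn independently from an unknown distribution $Q$ with $\mathbb E|\min f|<\infty$.

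For $\lambda>0$, the Moreau envelope of a client is

$$F(w):=\min_{\theta\in W}\Big\{f(\theta)+\frac\lambda2\|\theta-w\|^2\Big\}.$$

The minimizer $\hat\theta(w)$ is its personalized model. Given a finite set $V\subset W$ of references, the client uses the best one. We write

$$F(V):=\min_{w\in V}F(w),\qquad \Phi(V):=\mathbb E_{f\sim Q}F(V),\qquad \Phi_k^*:=\min_{|V|\le k}\Phi(V),$$

and call $\Phi(V)-\Phi_k^*$ the *excess cost*. The case $k=1$ is the population form of pFedMe. We use the following standard facts.

**Proposition 1.** The envelope $F$ is convex and differentiable, with $\nabla F(w)=\lambda(w-\hat\theta(w))$ and $\min_WF=\min_Wf$. On $W$, its gradient norm is at most $\lambda B$, and also at most any Lipschitz constant of $f$.

Let $G$ be a common bound on these gradient norms; $G=\lambda B$ is always valid. Our upper bounds use only convexity and this bound. They therefore also hold without personalization, with $F$ replaced by any convex $G$-Lipschitz loss.

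### 3.2 kFedMe: Algorithm

Let $N\ge4$ be even, and split the clients into a training half $I_1$ and a validation half $I_2$. Let $\hat\Phi(V)$ be the average of $F_i(V)$ over $I_1$. Put

$$\nu:=\frac{k\ln N}{N},\qquad a_j:=2^{-j},\qquad J:=\min\{j:a_j\le\sqrt\nu\}.$$

We assume $\nu<1$, since otherwise there is nothing to prove.

> **Algorithm 1: kFedMe**
>
> **Input:** a budget $r\ge1$, a fixed point $w_0\in W$, and any set $V$ of $k$ references computed from $I_1$.
>
> 1. For each level $j=1,\dots,J$ and each $w\in V$, start from $u=w_0$. While some $i\in I_1$ has $F_i(u)>F_i(w)+a_jGB$, update
> $$u\leftarrow\Pi_W\big(u-a_j(B/G)\nabla F_i(u)\big).$$
> Let $V_j$ be the set of end points at level $j$.
> 2. For $A\subset\{1,\dots,J\}$, let $V_A:=\bigcup_{j\in A}V_j$. Among the sets with $1\le|A|\le r$, return the set $\hat V=V_A$ with the smallest average cost on $I_2$.

For $G=\lambda B$ the update reads $u\leftarrow u-a_j(u-\hat\theta_i(u))$. This is the local update of [1], performed by a client that is dissatisfied with $u$.

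**Lemma 1.** Each loop at level $j$ stops after at most $4^j$ updates, and $F_i(V_j)\le F_i(V)+a_jGB$ for all $i\in I_1$.

The algorithm thus makes $O(N/\ln N)$ updates and $O(N^2)$ proximal evaluations.

A coarse copy of $V$ is specified by few clients, so it generalizes well, but it is inaccurate. A fine copy is accurate on $I_1$ but may be very bad for some new clients. When both are returned, the coarse copy limits the loss that the fine copy can cause.

## 4 kFedMe: Rate Analysis

We begin with an intermediate result. Normalize the envelopes as $\bar F:=(F-\min F)/(GB)\in[0,1]$. For a function $h$ of a client, let $Qh$ be its mean over a new client, and let $\hat Qh$ be its average over $I_1$.

For a set of levels $A$ with largest element $b$, where $b=0$ if $A$ is empty, define *capped costs* recursively by

$$M_\emptyset:=1,\qquad M_{A\cup\{j\}}:=\max\big\{M_A-a_b,\ \min\{M_A,\bar F(V_j)\}\big\}\quad(j>b).\tag{1}$$

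We abbreviate $M_{A,j}:=M_{A\cup\{j\}}$ for $j>b$, and set $M_{A,b}:=M_A$.

**Lemma 2.** Let $\nu_j:=\nu/a_j^2$. There is an absolute constant $c_1\ge1$ such that the following holds with probability at least $1-1/N$. For all $A$ and all $b<j\le J$, the increment $h=M_{A,j}-M_{A,j-1}$ satisfies

$$(Q-\hat Q)h\le c_1\Big(\sqrt{\nu_j\,\hat Qh^2}+a_b\nu_j\Big).$$

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for any rule that computes $V$ from $I_1$, Algorithm 1 returns at most $rk$ references with

$$\mathbb E\,\Phi(\hat V)\le\mathbb E\,\hat\Phi(V)+\mathcal E_r,\qquad \mathcal E_r=O\Big(GB\big(r^2\nu^{\alpha_r}+\sqrt\nu\,\ln(2/\nu)\big)\Big).$$

The hidden constant is absolute. If $V$ minimizes $\hat\Phi$ over sets of size $k$, the expected excess cost is at most $\mathcal E_r$.

**Corollary 1 (Finite local data).** Suppose that each $f$ is the expectation of convex $G$-Lipschitz sample losses with values in $[0,H]$. Let every client use its empirical loss on $n$ samples, and let $V$ minimize the resulting training cost. A new client computes its proximal points at the $K\le rk$ returned references, and keeps the point $\theta$ that is best on $n$ further samples. Then

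$$\mathbb Ef(\theta)\le\Phi_k^*+\mathcal E_r+\frac{2G^2}{\lambda n}+H\sqrt{\frac{2\ln K}{n}}.$$

**Remark 1.** The input $V$ may come from a heuristic such as alternating minimization, and the first bound of Theorem 1 still applies. Some post-processing is necessary. Even for $k=1$, exact empirical minimizers of convex losses can have constant excess cost until $N$ is of order $d$ [14].

**Theorem 2 (Lower bound).** Let $K\ge k\ge2$ and $N\ge k$. Put

$$r:=\lfloor K/k\rfloor,\qquad R:=\frac{r+1}{r+1-K/k},$$

so that $R=r+1$ when $K=rk$. There are absolute constants $c,C>0$ with the following property. Let $W$ be a Euclidean ball of diameter $B$ in dimension $d\ge CR^5N$. For every randomized learner that maps $f_1,\dots,f_N$ to a set $\hat V$ of at most $K$ references, some $Q$ satisfying Assumptions 1 and 2 gives

$$\mathbb E\,\Phi(\hat V)-\Phi_k^*\ge\frac{c}{R^7}\,\lambda B^2\Big(\frac kN\Big)^{\alpha_r}.$$

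**Corollary 2.** Fix $k\ge2$.

(a) For every fixed $K\ge k$, the dimension-free minimax excess cost is $\tilde\Theta\big(\lambda B^2N^{-\alpha_{\lfloor K/k\rfloor}}\big)$.

(b) To obtain excess cost $\tilde O(\lambda B^2N^{-1/2})$ in every dimension, $(1+o(1))\,k\log_2\ln N$ references are necessary and sufficient.

**Remark 2.** For $K=rk$ with $r$ fixed, the two theorems also agree in their dependence on $k$, up to logarithmic factors. The hard envelopes are convex and $\lambda B$-Lipschitz, so the same exponents are optimal without personalization.

It remains to find a good input $V$. An *evaluation* returns $F(w)$ and $\hat\theta(w)$ for one client at one point $w\in W$.

**Theorem 3 (Oracle complexity).** Let $k\ge2$ and $0<\varepsilon<1/2$.

(a) With $O(k\varepsilon^{-3}\ln(k/\varepsilon))$ clients and $(k/\varepsilon)^{O(\varepsilon^{-2})}$ evaluations, one can find $k$ references with expected excess cost at most $\varepsilon GB$. Apart from evaluations and projections, this takes time $d\,(k/\varepsilon)^{O(k\varepsilon^{-2})}$. If $\lceil k\ln(4/\varepsilon)\rceil$ references and $O(\ln(1/\varepsilon))$ times as many clients are allowed, the time is $d\,(k/\varepsilon)^{O(\varepsilon^{-2})}$.

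(b) There is an absolute constant $c>0$ such that the following holds for $K\ge k$ and $\varepsilon\le c/\ln K$. Suppose that a randomized algorithm returns at most $K$ references after at most $\exp(c/(\varepsilon^2\ln K))$ evaluations. Then, on some instance of dimension $O(\varepsilon^{-2})$, its excess cost exceeds $\varepsilon\lambda B^2$ with probability at least $1/2$. This holds however many clients are available.

## 5 Comparison and Discussion

The table lists excess costs up to logarithmic factors, in units of $GB$.

| Losses | Benchmark | References returned | Rate |
|---|---|---|---|
| Convex [13] | $1$ | $1$ | $N^{-1/2}$ |
| Squared distance [11] | $k$ | $k$ | $(k/N)^{1/2}$ |
| Convex, by a covering argument | $k$ | $k$ | $(kd/N)^{1/2}$, upper bound |
| Convex, this paper | $k\ge2$ | $k$ | $(k/N)^{1/3}$ |
| Convex, this paper | $k\ge2$ | $2k$ | $(k/N)^{3/7}$ |
| Convex, this paper | $k\ge2$ | $3k$ | $(k/N)^{7/15}$ |
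| Convex, this paper | $k\ge2$ | $k\lceil\log_2\ln N\rceil$ | $(k/N)^{1/2}$ |

Lemma 1 with a standard compression bound would give only the exponent $1/4$. The improvement comes from one observation. If a coarse copy differs much from $V$ on the training clients, it must be much better than $V$ for many of them, because it is never much worse. That gain pays for the additional variance.

These are worst-case results, and we report no experiments. The upper and lower bounds differ by logarithmic factors and by a polynomial in $R$. We assume exact proximal evaluations and do not optimize the number of communication rounds.

## 6 Conclusion

Several reference models can be learned for any population of convex clients, with no dependence on the dimension or a condition number. The optimal exponent is determined by how many complete copies of the benchmark the server may keep. It is $1/3$ for one copy, and its distance from $1/2$ is roughly halved by each further copy.

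## A Proof of the Results

### A.1 Review of useful existing results

**Proposition 2** (consequence of [21, Theorem 4]). Let $X_1,\dots,X_n$ be i.i.d. in $[-a,a]$ with $n\ge2$. With probability at least $1-\delta$,

$$\mathbb EX_1-\frac1n\sum_iX_i\le\frac2n\sqrt{\ln(2/\delta)\sum_iX_i^2}+\frac{10a\ln(2/\delta)}{n}.$$

**Proposition 3** [22]. Let $X_1,\dots,X_K$ be centered functions of $n$ independent variables. If changing one variable changes each $X_i$ by at most $H/n$, then $\mathbb E\max_iX_i\le H\sqrt{\ln K/(2n)}$.

**Proposition 4** (standard; see [24] for the tail bound). Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and let $u$ be a unit vector. Then $\Pr(|\langle\xi,u\rangle|>z)\le2e^{-dz^2/2}$ and $\mathbb E|\langle\xi,u\rangle|\ge\sqrt{2/(\pi d)}$.

### A.2 Proof of Lemma 1

Whenever an update is made, convexity gives $\langle\nabla F_i(u),u-w\rangle>a_jGB$. The new point $u^+$ therefore satisfies

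$$\|u^+-w\|^2\le\|u-w\|^2-2a_j^2B^2+a_j^2B^2.$$

Since $\|w_0-w\|\le B$, there are at most $a_j^{-2}=4^j$ updates. At the end, $F_i(u)\le F_i(w)+a_jGB$ for all $i\in I_1$. Taking the minimum over $w\in V$ proves the second claim. ∎

### A.3 Proof of Lemma 2

Fix $j$. The function $h$ is determined by $A\subset\{1,\dots,j-1\}$ and by the sequences of clients that made the updates at levels $1,\dots,j$. It depends on $V$ only through these sequences.

Pad each sequence with blanks to its maximal length. By Lemma 1, the total length is at most $L:=2k4^j$. Hence there are at most $2^jN^L$ *descriptions*, each consisting of $A$ and the padded index sequences.

Fix a description and condition on the at most $L$ clients that it names. The associated $h$ is then a fixed function, and $|h|\le a_b$ by (1). The other training clients are still i.i.d. Apply Proposition 2 to them with $\delta=2^{-j}N^{-L-2}$. If fewer than two remain, bound their contribution trivially. Each named client contributes at most $2a_b$ to $\sum_{i\in I_1}(Qh-h(f_i))$. With $n=N/2$, we obtain

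$$(Q-\hat Q)h\le2\sqrt{\frac{\ln(2/\delta)}{n}\hat Qh^2}+\frac{10a_b\ln(2/\delta)}n+\frac{2a_bL}{n}.$$

Both $\ln(2/\delta)/n$ and $L/n$ are $O(\nu_j)$. A union bound over descriptions and over $j\le J\le N$ finishes the proof. ∎

### A.4 Proof of Theorem 1

#### A.4.1 Additional notations

On the training clients, let $y:=\bar F(V)$ and $y_A:=\min\{y,M_A\}$. Induction on (1) gives two facts.

- For nonempty $A$, we have $M_A\ge\bar F(V_A)$ on every client.
- On the training clients, $M_A\le y+a_b$. This holds for $A=\emptyset$. It passes to $A\cup\{j\}$ because $M_A-a_b\le y$ and, by Lemma 1, $\bar F(V_j)\le y+a_j$.

For $j\ge b$, define the gain $\Delta_j:=\hat Q(y_A-M_{A,j})_+$, so that $\Delta_b=0$.

We have $M_A-a_b\le M_{A,j}\le M_A$. Together with the second fact, this gives $-a_b\le M_{A,j}-y_A\le a_j$ on the training clients. It also gives $y_{A\cup\{j\}}=\min\{y_A,M_{A,j}\}$ for $j>b$. Consequently,

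$$\hat Q(M_{A,j}-y_A)^2\le a_j^2+a_b\Delta_j\quad(j\ge b),\qquad \hat Qy_{A\cup\{j\}}=\hat Qy_A-\Delta_j\quad(j>b).\tag{2}$$

Let $c_2:=5c_1$. For integers $s\ge0$, define

$$e_s(a):=\sqrt\nu\,\big(a/\sqrt\nu\big)^{1/(2^{s+1}-1)},\qquad\psi_s(a):=(1+4c_2s)^2e_s(a).$$

#### A.4.2 Supporting lemma

**Lemma 3 (Choice of levels).** On the event of Lemma 2, for every $A$ and every $s\ge0$, one can add at most $s$ levels above $b$ to obtain a set $A'$ with

$$QM_{A'}\le\hat Qy_A+(Q-\hat Q)M_A+\psi_s(a_b)+c_2(J-b)\sqrt\nu.$$

*Proof.* We use induction on $s$. If $s=0$ or $b=J$, take $A'=A$. The claim holds because $\hat QM_A\le\hat Qy_A+a_b$ and, in both cases, $a_b\le e_s(a_b)$.

Now let $s\ge1$ and $b<J$, so that $a_b>\sqrt\nu$. By (2), the increment $h_i=M_{A,i}-M_{A,i-1}$ satisfies

$$\hat Qh_i^2\le10a_i^2+2a_b(\Delta_i+\Delta_{i-1}).$$

Sum the bounds of Lemma 2, using $\nu_i=4\nu_{i-1}$ and $\Delta_b=0$. For every $j>b$,

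$$(Q-\hat Q)(M_{A,j}-M_A)\le c_2(j-b)\sqrt\nu+S_j,\qquad S_j:=c_2\sum_{i=b+1}^j\big(\sqrt{a_b\Delta_i\nu_i}+a_b\nu_i\big).\tag{3}$$

Apply the induction hypothesis to $A\cup\{j\}$. By (2) and (3), it suffices to find $j\in(b,J]$ with

$$S_j-\Delta_j+\psi_{s-1}(a_j)\le\psi_s(a_b).\tag{4}$$

Let $a^*:=\sqrt\nu\,(a_b/\sqrt\nu)^{\alpha_s}$, which lies in $(\sqrt\nu,a_b)$. Direct substitution gives

$$e_{s-1}(a^*)=\frac{a_b\nu}{(a^*)^2}=e_s(a_b).$$

Let $j^*$ be the first level with $a_{j^*}\le a^*$. Then $b<j^*\le J$ and $a_{j^*}>a^*/2$. Hence

$$U:=a_b\nu_{j^*}\le4e_s(a_b),\qquad E:=\psi_{s-1}(a_{j^*})\le(1+4c_2(s-1))^2e_s(a_b).$$

Choose $j$ as the first level in $(b,j^*]$ with $\Delta_j\ge2\psi_{s-1}(a_j)$. If there is none, choose $j=j^*$. In either case,

$$\psi_{s-1}(a_j)-\Delta_j/2\le E.$$

For $b<i<j$ we have $\Delta_i<2\psi_{s-1}(a_i)\le2E\cdot2^{j^*-i}$, because $\psi_{s-1}$ is a power function with exponent at most one. Also $a_b\nu_i=U4^{i-j^*}$. Therefore

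$$\sum_{b<i<j}\sqrt{a_b\Delta_i\nu_i}\le4\sqrt{EU},\qquad\sum_{b<i\le j}a_b\nu_i\le2U.$$

The remaining term of $S_j$ is at most $c_2\sqrt{U\Delta_j}\le\Delta_j/2+c_2^2U/2$. The left side of (4) is thus at most

$$E+4c_2\sqrt{EU}+(c_2^2/2+2c_2)U\le\big(\sqrt E+2c_2\sqrt U\big)^2\le\psi_s(a_b).\qquad∎$$

#### A.4.3 Completing the proof of Theorem 1

Apply Lemma 3 with $A=\emptyset$ and $s=r$. Here $y_\emptyset=y$, $(Q-\hat Q)M_\emptyset=0$ and $e_r(1)=\nu^{\alpha_r}$. Since $J\ge1$, the proof of the lemma selects at least one level. With probability at least $1-1/N$, some $A'$ with $1\le|A'|\le r$ therefore satisfies

$$Q\bar F(V_{A'})\le\hat Q\bar F(V)+(1+4c_2r)^2\nu^{\alpha_r}+c_2J\sqrt\nu.$$

The failure event adds at most $1/N$ in expectation.

There are at most $2^J\le N$ candidate sets, and they are independent of $I_2$. By Proposition 3, validation adds at most $\sqrt{\ln N/N}\le\sqrt\nu$.

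Undoing the normalization and using $J=O(\ln(2/\nu))$ proves the first claim. If $V$ minimizes $\hat\Phi$, then $\mathbb E\hat\Phi(V)\le\Phi_k^*$, which proves the second. ∎

### A.5 Proof of Corollary 1

Let $\tilde F$ be a client's empirical envelope, and let $\tilde\theta(w)$ be its proximal point. Condition on $\hat V$ and on the new client's data distribution.

By strong convexity, replacing one sample moves $\tilde\theta(w)$ by at most $2G/(\lambda n)$. The replace-one argument of [25] then gives

$$\mathbb Ef(\tilde\theta(w))\le\mathbb E\tilde F(w)+\frac{2G^2}{\lambda n}.$$

Replacing one sample also changes $\tilde F(w)$ by at most $H/n$. Apply Proposition 3 once to the validation losses and once to the values $\tilde F(w)$. This gives

$$\mathbb Ef(\theta)\le\min_{w\in\hat V}\mathbb Ef(\tilde\theta(w))+H\sqrt{\frac{\ln K}{2n}}\le\mathbb E\tilde F(\hat V)+\frac{2G^2}{\lambda n}+H\sqrt{\frac{2\ln K}n}.$$

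The empirical losses satisfy Assumptions 1 and 2, so Theorem 1 applies to them. For each client and each fixed $V$, we have $\mathbb E\tilde F(V)\le F(V)$ by exchanging minimum and expectation. Their optimal cost is therefore at most $\Phi_k^*$. ∎

### A.6 Proof of Theorem 2

Replacing $W$ by $\sigma W$ and $f(\theta)$ by $\lambda\sigma^2f(\theta/\sigma)$ turns an instance with parameter $1$ into one with parameter $\lambda$. All costs are multiplied by $\lambda\sigma^2$. We may therefore take $\lambda=1$ and let $W$ be the ball of radius $2\sqrt R$ around the origin.

The construction has $r+1$ classes of clients. The $k$ hidden references serve all classes at once. A learner that cannot identify them needs separate references for each class.

#### A.6.1 Additional notations

**Parameters.** Let $m:=\lfloor k/2\rfloor$, and set

$$\tau:=\frac1{120R},\quad\eta:=\frac\tau4,\quad\gamma:=\frac{\tau^2}2,\quad\rho:=\frac1{6R}.$$

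For $0\le l\le r$, set

$$\beta_l:=(N/k)^{\frac{2^r-2^{r-l}}{2^{r+1}-1}},\quad T_l:=\Big\lceil\frac{200R^2\beta_l^2}{\eta^2}\Big\rceil,\quad\mu_l:=T_l^{-1/2},\quad D_l:=\big\lceil e^{40R\beta_l^2}\big\rceil.$$

Let $\varepsilon_0:=(\sum_l1/\mu_l)^{-1}$ and $p_l:=\varepsilon_0/\mu_l$, so that $\sum_lp_l=1$.

We have $1=\beta_0\le\dots\le\beta_r=(N/k)^{\alpha_r}$ and $\beta_{l+1}^2=(N/k)\beta_l/\beta_r$. Also $p_l\le\sqrt2\,\beta_l/\beta_r$, $m\ge k/3$ and $r+1\le R$. It follows that

$$\frac{Np_l}m\le5\beta_{l+1}^2\quad(l<r),\qquad\varepsilon_0\ge\frac{(k/N)^{\alpha_r}}{9600R^3}.\tag{5}$$

**Groups and nodes.** Write $k$ as a sum of $m$ group sizes, each equal to $2$ or $3$. Different groups use disjoint coordinates.

Consider a group of size $q$. A *node* at level $l$ is a tuple $x=(j,i_1,\dots,i_l)$ with $j\in\mathbb Z_q$ and $i_h\in\{1,\dots,D_h\}$. Its ancestors are its prefixes, including itself. Nodes at level $r$ are *leaves*.

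For each $(i_1,\dots,i_l)$, choose a string in $\mathbb Z_q^{T_l}$. The string of the node $x$ is this string with $j$ added at every position. Also give $x$ a unit *tag* $u(x)\in\{\pm\mu_l\}^{T_l}$. We require that any two distinct nodes $x,x'$ at level $l$ satisfy:

- their strings agree in at most a fraction $1/q+\eta$ of the positions;
- $|\langle u(x),u(x')\rangle|\le\eta$.

Uniform random choices meet these requirements with positive probability. Indeed, there are at most $e^{42R^2\beta_l^2}$ nodes at level $l$. By Hoeffding's inequality, a given pair fails with probability at most $3e^{-\eta^2T_l/2}\le3e^{-100R^2\beta_l^2}$. Two shifts of the same string agree nowhere. We fix one valid choice and reveal it to the learner.

Let $\varphi(x)\in\mathbb R^{T_l\times q}$ have entry $\mu_l$ at $(t,s)$ if the string of $x$ has symbol $s$ at position $t$, and entry zero otherwise. The *vertex* of a leaf is the concatenation of $\varphi(x)$ and $u(x)$ over its $r+1$ ancestors $x$.

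Let $P_g$ be the convex hull of the vertices of group $g$. Every vertex has norm at most $\sqrt{2R}$. Every point of $P_g$ has norm at least $1/\sqrt3$, as one sees from its level-$0$ block $\varphi$. Distinct hulls are therefore more than $2/3$ apart. The total dimension is at most $4m\sum_lT_l=O(R^5k\beta_r^2)=O(R^5N)$.

**Clients.** Each group has independent, uniformly random hidden indices $i_1^*,\dots,i_r^*$. Given them, a client is drawn in three steps.

1. Pick a uniform group $g$, a class $l$ with probability $p_l$, and a uniform pair $(t,s)\in\{1,\dots,T_l\}\times\mathbb Z_q$.
2. If $l<r$, draw $S\subset\{1,\dots,D_{l+1}\}$. It contains $i_{l+1}^*$, and it contains every other index independently with probability $\rho$. Let $P$ be the hull of the vertices of group $g$ with $i_{l+1}\in S$. If $l=r$, let $P=P_g$.
3. Give the client the envelope
$$F(w)=\tfrac12\operatorname{dist}^2(w,P)+\gamma(\mu_l-w_{g,l,t,s}).\tag{6}$$

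Here $w_{g,l,t,s}$ is entry $(t,s)$ of the level-$l$ block $\varphi$ of group $g$. Lemma 4 below shows that (6) is an admissible envelope. We let the learner see the whole description $(g,l,t,s,S)$ of each sampled client.

Consider the $k$ vertices of the leaves $(j,i_1^*,\dots,i_r^*)$, over all groups and all $j$. For every client, one of them lies in $P$ and has symbol $s$ at position $t$ of level $l$. Thus $\Phi_k^*\le0$.

**Depth of a reference.** Call $w\in\hat V$ *near* group $g$ if $\operatorname{dist}(w,P_g)<1/3$. Each reference is near at most one group.

For such a reference, write its projection onto $P_g$ as a convex combination of vertices, using a fixed rule. The *mass* of a node is the total weight of the leaves below it. Let $x(w)$ be a deepest node of mass at least $\tau$, and call its level the *depth* of $w$. Such a node exists, since some node at level $0$ has mass at least $1/3$.

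A group of size $q$ is *deficient* if fewer than $(r+1)q$ references are near it. It then has at most $3R$ near references. A deficient group is *exposed* if, for some near $w$ and some $h$, the node $x(w)$ has index $i_h=i_h^*$.

#### A.6.2 Supporting lemmas

**Lemma 4 (Admissible envelopes).** Let $\lambda=1$, let $P$ be compact and convex, and suppose that $\|\xi\|\le B$ and $P+\xi\subset W$. On $W$, the envelope of

$$f(\theta)=2B\operatorname{dist}(\theta,P+\xi)-\langle\xi,\theta\rangle$$

equals $\frac12\operatorname{dist}^2(w,P)-\langle\xi,w\rangle-\frac12\|\xi\|^2$. Its proximal point is $\Pi_P(w)+\xi$.

*Proof.* The function $\theta\mapsto\frac12\|\theta-w\|^2-\langle\xi,\theta\rangle$ is $2B$-Lipschitz on $W$. Projecting $\theta$ onto $P+\xi$ therefore does not increase the proximal objective. At $\theta=z+\xi$ with $z\in P$, that objective equals $\frac12\|z-w\|^2-\langle\xi,w\rangle-\frac12\|\xi\|^2$. ∎

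**Lemma 5 (The indices stay hidden).** Each group is exposed with probability at most $1/(6R)$.

*Proof.* Fix a group and $h\in\{1,\dots,r\}$, and condition on all hidden indices other than its $i_h^*$. If the group is deficient, list the indices $i_h$ of the nodes $x(w)$ of depth at least $h$. Otherwise use the empty list. The list has at most $3R$ entries and depends only on the learner's output.

Let $n_0$ be the number of sampled clients of class $h-1$ in this group. Consider a null law in which their sets $S$ contain every index independently with probability $\rho$. Extend the learner arbitrarily to samples with an empty $S$. For each value of $i_h^*$, the true law of the sample has density at most $\rho^{-n_0}$ with respect to this null law. Averaging over $i_h^*$ and using (5),

$$\Pr(i_h^*\text{ is listed})\le\frac{3R}{D_h}\,\mathbb E\rho^{-n_0}\le\frac{3R}{D_h}\exp\Big(\frac{Np_{h-1}}{m\rho}\Big)\le3Re^{-10R}.$$

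A union bound over $h$ gives $3R^2e^{-10R}\le1/(6R)$. ∎

For a new client in group $g$ and a reference $w$, put $z:=\Pi_{P_g}(w)$ and $e:=w-z$. Since $P\subset P_g$, we have $\operatorname{dist}^2(w,P)\ge\|e\|^2+\operatorname{dist}^2(z,P)$. Hence $F(w)\ge X(w)-Y(w)$, where

$$X(w):=\tfrac14\|e\|^2+\tfrac12\operatorname{dist}^2(z,P)+\gamma(\mu_l-z_{g,l,t,s}),\qquad Y(w):=\big(\gamma e_{g,l,t,s}-\tfrac14\|e\|^2\big)_+.$$

All three terms of $X(w)$ are nonnegative. In the next two lemmas, $\hat V$ and the hidden indices are fixed, and expectations are over the new client.

**Lemma 6 (Leaving the hull gains little).** Every reference satisfies $\mathbb EY(w)\le\gamma^2\varepsilon_0/m$.

*Proof.* We have $Y(w)=0$ unless $0<\|e\|<4\gamma$, so only the group near $w$ can contribute. In that group, $Y(w)\le\gamma^2e_{g,l,t,s}^2/\|e\|^2$. Each tuple $(g,l,t,s)$ has probability $p_l/(mqT_l)\le\varepsilon_0/m$. Summing over $(l,t,s)$ proves the claim. ∎

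**Lemma 7 (Cost of a deficient group).** A deficient group that is not exposed contributes at least $\gamma\varepsilon_0/(48m)$ to $\mathbb E\min_{w\in\hat V}X(w)$.

*Proof.* There are $r+1$ possible depths and fewer than $(r+1)q$ near references. So some level $l$ is the depth of at most $q-1$ of them. Consider a client of class $l$ in this group.

Say that $w$ *covers* $(t,s)$ if $z_{g,l,t,s}>3\mu_l/4$. If $w$ does not cover the client's pair, then $X(w)\ge\gamma\mu_l/4$. The same bound holds if $w$ is not near the group, since then $X(w)\ge1/36$. We divide the near references into three kinds.

*Depth equal to $l$.* At each position $t$, the entries $z_{g,l,t,s}$ are nonnegative and sum to $\mu_l$. Such a reference covers at most $T_l$ pairs.

*Depth less than $l$.* All masses $\pi_x$ at level $l$ are below $\tau$. Let $\bar\varphi$ have every entry equal to $\mu_l/q$. The inner product $\langle\varphi(x)-\bar\varphi,\varphi(x')-\bar\varphi\rangle$ equals the agreement fraction of the two strings minus $1/q$. Therefore

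$$\Big\|\sum_x\pi_x\varphi(x)-\bar\varphi\Big\|^2\le\sum_x\pi_x^2+\eta\le\frac{5\tau}4.$$

Each covered pair contributes at least $\mu_l^2/16$ to the left side. Such a reference thus covers at most $20\tau T_l$ pairs. Together, these references cover at most $60R\tau T_l=T_l/2$ pairs.

*Depth greater than $l$.* Let $x$ be the ancestor of $x(w)$ at level $l+1$. It has mass at least $\tau$. Its last index differs from $i_{l+1}^*$, because the group is not exposed. With probability at least $1-3R\rho=1/2$, the set $S$ misses all these indices.

On that event, the level-$(l+1)$ tag block of every point of $P$ has inner product at most $\eta$ with $u(x)$. For $z$, this inner product is at least $\tau-\eta$. Hence $\operatorname{dist}(z,P)\ge\tau/2$, and $X(w)\ge\tau^2/8\ge\gamma\mu_l/4$.

The first two kinds leave at least $T_l/2$ of the $qT_l$ pairs uncovered, a fraction of at least $1/6$. The pair $(t,s)$ is independent of $S$. The contribution of the group is therefore at least

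$$\frac{p_l}m\cdot\frac16\cdot\frac12\cdot\frac{\gamma\mu_l}4=\frac{\gamma\varepsilon_0}{48m}.\qquad∎$$

#### A.6.3 Completing the proof of Theorem 2

If $m'$ groups are deficient, then $K\ge(r+1)(k-3m')$, and so $m'\ge k/(3R)$. By Lemma 5, the expected number of deficient groups that are not exposed is at least

$$\frac k{3R}-\frac m{6R}\ge\frac k{4R}.$$

Combine Lemmas 6 and 7 with $\Phi_k^*\le0$, $K\le Rk$ and $m\le k/2$. Averaged over the hidden indices,

$$\mathbb E\big[\Phi(\hat V)-\Phi_k^*\big]\ge\frac{\gamma\varepsilon_0}m\Big(\frac k{192R}-K\gamma\Big)\ge\frac{\gamma\varepsilon_0}{192R}.$$

By (5), this is $\Omega(R^{-6}(k/N)^{\alpha_r})$. Some fixed choice of hidden indices attains at least this average. Our ball has squared diameter $16R$, so rescaling multiplies the bound by $\lambda B^2/(16R)$. ∎

### A.7 Proof of Corollary 2

Part (a) follows from Theorems 1 and 2 with $G=\lambda B$.

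For part (b), note that $\frac12-\alpha_r=1/(2^{r+2}-2)$. With $r=\lceil\log_2\ln N\rceil$ we have $\nu^{\alpha_r}=O(\sqrt\nu)$, which proves sufficiency.

Conversely, suppose that $rk$ references attain the stated rate, with $r\le\log_2\ln N$. Theorem 2 gives $(N/k)^{1/(2^{r+2}-2)}\le(\ln N)^{O(1)}$. Hence $2^r=\Omega(\ln N/\ln\ln N)$, that is, $r\ge(1-o(1))\log_2\ln N$. ∎

### A.8 Proof of Theorem 3

**(a)** Choose $j$ with $\varepsilon/8<a_j\le\varepsilon/4$. Let $\mathcal U$ consist of all points reachable from $w_0$ by at most $4^j$ level-$j$ updates, made by arbitrary training clients. Then $|\mathcal U|\le N^{64/\varepsilon^2}$. Evaluate every training client at every point of $\mathcal U$.

Apply the proof of Lemma 1 to a minimizer of $\hat\Phi$. It shows that some $k$ points of $\mathcal U$ have training cost within $\varepsilon GB/4$ of the minimum. Find the best $k$ points by exhaustive search, and pass them to Algorithm 1 with $r=1$. For a suitable $N=O(k\varepsilon^{-3}\ln(k/\varepsilon))$, Theorem 1 adds at most $\varepsilon GB/2$.

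For the faster version, consider the set function $V\mapsto\hat Q(1-\bar F(V))$, with value $0$ at the empty set. It is monotone, submodular and at most $1$. After $k'$ greedy steps, its value is at least $1-e^{-k'/k}$ times the best value of a $k$-element set [23]. With $k'=\lceil k\ln(4/\varepsilon)\rceil$, greedy selection from $\mathcal U$ therefore loses at most another $\varepsilon GB/4$. Apply Theorem 1 with $k'$ in place of $k$.

**(b)** By rescaling, take $\lambda=1$ and let $W$ be the ball of radius $2$, so that $\lambda B^2=16$. Set

$$d:=\lfloor(128\varepsilon)^{-2}\rfloor,\qquad\Lambda:=2\ln(2K)+2,\qquad\rho:=\frac1{4\sqrt\Lambda}.$$

For small enough $c$, we have $d\ge64\Lambda^2$.

Draw $v$ uniformly from the unit sphere. Let $P$ be the convex hull of $\pm v$ and the ball of radius $\rho$. A client is a uniformly random unit vector $\xi$, which we reveal to the algorithm. By Lemma 4, we may give it the envelope

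$$F(w)=\tfrac12\operatorname{dist}^2(w,P)-\langle\xi,w\rangle.$$

The references $\pm v$ and Proposition 4 show that $\Phi_k^*\le-\sqrt{2/(\pi d)}$.

Call $w$ *blind* if $|\langle v,w\rangle|\le\rho\|w\|$. A blind point has the same projection onto $P$ as onto the ball of radius $\rho$. Evaluations at blind points therefore do not depend on $v$.

Run the algorithm with $P$ replaced by that ball, and suppose that it makes $L\le e^{d/(64\Lambda)}$ evaluations. By Proposition 4, all its queries and outputs are blind with probability at least

$$1-2(L+K)e^{-d/(32\Lambda)}\ge\tfrac12.$$

On this event, the true run is identical.

Fix such an output $\hat V$. Let $Z$ be the maximum of $|\langle\xi,w\rangle|/\|w\|$ over its nonzero points, with $Z=0$ if there are none. Integrating the tail bound $2Ke^{-dz^2/2}$ gives $\mathbb EZ^2\le\Lambda/d$. For each $w\in\hat V$,

$$F(w)\ge\tfrac12(\|w\|-\rho)_+^2-Z\|w\|\ge-\rho Z-Z^2/2.$$

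Hence $\Phi(\hat V)\ge-1/(4\sqrt d)-\Lambda/(2d)\ge-1/(2\sqrt d)$. The excess cost is at least $1/(4\sqrt d)\ge32\varepsilon>\varepsilon\lambda B^2$. Averaging over $v$ yields a fixed hard instance. ∎
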